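# Shapley Dependence Curves: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are commonly read by plotting them against a covariate and smoothing the scatter. We determine how accurately the population version of this display, the *Shapley dependence curve*, can be estimated. We obtain the exact minimax rate for both conditional and interventional Shapley values, when the regression function and the covariate density are unknown and the density is at least as smooth as the regression function. With two derivatives and $d$ covariates, the conditional rate is $n^{-2/5}+n^{-8/(8+d)}$. The univariate rate is therefore attainable if and only if $d\le 12$. For interventional Shapley values, and for the partial dependence function, the threshold is $d\le 11$. We also find the exact value of unlabeled covariates, and show that the conditional rate does not improve when the regression function is known. Below the thresholds, the estimator is asymptotically normal and a wild bootstrap gives asymptotically exact confidence bands.

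## 1 Introduction

Flexible prediction methods are difficult to interpret, and Shapley values have become a standard way of attributing a prediction to individual variables (Lundberg and Lee, 2017). The attribution of a variable is a function of all $d$ covariates, so it cannot be inspected directly. Analysts instead draw the SHAP dependence plot (Lundberg et al., 2020). They plot the attributions against the variable itself and interpret the trend.

The statistical theory has concentrated on other quantities. Miftachov, Keilbar and Härdle (2022) define the population Shapley curve and estimate it at the rate $n^{-2/(4+d)}$, assuming two derivatives of the regression function and the density. Their application also shows smoothed dependence plots, and they point out that these come without confidence intervals. Whitehouse, Sawarni and Syrgkanis (2026) give inference for moments of interventional Shapley values, and an orthogonal loss for learning the $d$-dimensional curve. Morzywolek, Gilbert and Luedtke (2025) study a reproducing kernel Hilbert space version of local importance, and Gnasso (2026) studies semiparametric inference for conditional Shapley importance. We are not aware of a minimax rate or a confidence band for the dependence plot.

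This paper provides both. The trend in the plot is a function of one variable, but its definition involves regressions on up to $d$ variables. It is therefore not clear whether it suffers from the curse of dimensionality. Under the smoothness assumptions of Miftachov et al. (2022), the answer is as follows.

| Estimand | Rate (root mean squared error) | Rate equals $n^{-2/5}$ for |
|---|---|---|
| Shapley curve (Miftachov et al., 2022) | $n^{-2/(4+d)}$ | $d=1$ |
| Conditional dependence curve | $n^{-2/5}+n^{-8/(8+d)}$ | $d\le12$ |
| Interventional dependence curve | $n^{-2/5}+n^{-8/(9+d)}$ | $d\le11$ |
| Partial dependence function | $n^{-2/5}+n^{-8/(9+d)}$ | $d\le11$ |

Our first contribution is to prove the last three rows, with matching lower bounds and no logarithmic factors. The result covers general Hölder smoothness, plots against several variables, and additional unlabeled covariates. It interpolates between an unknown and a known covariate density, and so gives the exact price of estimating that density. Our second contribution is inferential. Below the thresholds, the whole problem reduces to one low-dimensional kernel regression, which yields bootstrap confidence bands.

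The partial dependence function (Friedman, 2001) is also the target of marginal integration (Linton and Nielsen, 1995; Hengartner and Sperlich, 2005), and the dose-response curve of causal inference. The bound of Kennedy et al. (2017) contains a product of two nuisance errors, which at the usual $d$-dimensional rates gives $n^{-2/5}$ for $d\le6$. Bonvini and Kennedy (2022) obtain faster upper bounds with higher-order estimators. We are not aware of an earlier sharp threshold for this function.

Our methods build on functional estimation. Rates of the form $n^{-4\beta/(4\beta+d)}$ go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Higher-order corrections with truncation across resolutions are due to Kerkyacharian and Picard (1996) and Robins et al. (2008, 2017). Our mixture bound is a Poisson variant of the one in Robins et al. (2009). Kennedy et al. (2024) localize these tools for heterogeneous treatment effects, using a single window around the point of interest. Here every factor in the correction is localized at its own resolution, which is what produces the exponents above.

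Section 2 defines the estimand. Section 3 presents the estimator, the minimax rates and the bootstrap, and Section 4 concludes. All proofs are in the appendix.

## 2 A Minimax Perspective on Dependence Plots

### 2.1 Model Setup and Notation

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. We observe all the covariates, but only the first $n\le N$ responses. Ordinary regression is the case $N=n$.

Write $m(x)=\mathsf E(Y\mid X=x)$, let $f$ be the density of $X$, and put $u=mf$. For $s\subseteq[d]=\{1,\dots,d\}$ with complement $-s$, the marginals $u_s$ and $f_s$ are obtained by integrating out $x_{-s}$.

The Hölder norm $\|\cdot\|_\beta$ is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$, and of the Hölder constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest of these derivatives. We write $\|\cdot\|_\infty$ and $\|\cdot\|_{L^2}$ for the usual norms.

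**Assumption 1.** For constants $0<\beta\le\gamma$ and $L\ge2$,
$$\|m\|_\beta\le L,\qquad \|f\|_\gamma\le L,\qquad f\ge 1/L,\qquad \mathsf E(Y^2\mid X)\le L^2 .$$

Let $\mathcal P$ be the class of such distributions. Fix a variable $j$ and a set $A\ni j$ of plotted variables, with $k=|A|<d$. Fix also a compact set $\mathcal T\subset(0,1)^k$.

Positive constants $c,C$ may change from line to line. They depend on $d,\beta,\gamma,L,\mathcal T$ and fixed tuning choices, but not on $n$, $N$ or the distribution. All statements are for sufficiently large $n$.

### 2.2 Population Dependence Curves

The Shapley curve of variable $j$ is
$$\phi_j(x)=\sum_{s\subseteq[d]}\omega_{j,s}v_s(x_s),\qquad 
\omega_{j,s}=\begin{cases}\ \ \frac1d\binom{d-1}{|s|-1}^{-1},& j\in s,\\[1mm] -\frac1d\binom{d-1}{|s|}^{-1},& j\notin s.\end{cases}$$
In the *conditional* version, used by Miftachov et al. (2022), $v_s(x_s)=\mathsf E(Y\mid X_s=x_s)=u_s(x_s)/f_s(x_s)$. In the *interventional* version, targeted by KernelSHAP, $v_s(x_s)=\mathsf E\,m(x_s,X_{-s})$. In both cases the **dependence curve** is
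$$\psi(t)=\mathsf E\{\phi_j(X)\mid X_A=t\}.$$
The usual plot has $A=\{j\}$. A plot colored by a second variable has $k=2$.

We will use that $|\psi|\le2L$, and that $\sum_{s\supseteq A}\omega_{j,s}=1/k$, which is the Shapley value of a unanimity game.

### 2.3 Examples

**Example 1: Independent covariates.** If the covariates are independent and $A=\{j\}$, both versions equal $\mathsf E(Y\mid X_j=t)-\mathsf E(Y)$. This is a univariate regression function for every $d$.

**Example 2: A linear model with dependence.** Let $m(x)=x_1$, $A=\{1\}$ and $f(x)=1+(2x_1-1)\xi(x_{-1})$, where $|\xi|<1$ and $\xi$ integrates to zero in each coordinate. The interventional curve is $t-1/2$. In the conditional version $v_{-1}=1/2+\xi/6$, and
$$\psi(t)=\Big(t-\frac12\Big)\Big(1-\frac{\|\xi\|_{L^2}^2}{3d}\Big).$$
The slope contains a quadratic functional of a function of $d-1$ variables. This is how the dimension enters a one-dimensional plot.

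## 3 Estimators and Asymptotics

Put $\kappa=d+k-1$ in the conditional version and $\kappa=d+k$ in the interventional version. Define
$$r_1=n^{-\frac{\beta}{2\beta+k}},\qquad r_2=(nN)^{-\frac{\beta+\gamma}{2(\beta+\gamma)+\kappa}} .$$

### 3.1 Bias-Corrected Approach

We start from a pseudo-response, in the spirit of Kennedy et al. (2017). Let $U=\sum_s\omega_{j,s}U_s$, where
$$U_s=\begin{cases}
v_s(X_s), & A\not\subseteq s,\\
Y, & A\subseteq s,\ \text{conditional version},\\
v_s(X_s)+\dfrac{f_s(X_s)f_{-s}(X_{-s})}{f(X)}\{Y-m(X)\}, & A\subseteq s,\ \text{interventional version}.
\end{cases}$$
Then $\mathsf E(U\mid X_A=t)=\psi(t)$.

From the first $n_0=\lfloor n/\log n\rfloor$ observations we compute a pilot $(\widetilde m,\widetilde f)$. It obeys the constraints that Assumption 1 places on $(m,f)$, and $\widetilde f$ is a density. A tilde denotes substitution of the pilot for $(m,f)$. Holding the pilot fixed, write
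$$g(t)=\mathsf E(\widetilde U\mid X_A=t),\qquad B(t)=\psi(t)-g(t).$$

Let $K$ be a compactly supported Lipschitz kernel on $\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_h=h^{-k}K(\cdot/h)$. With sums over the $n'=n-n_0$ remaining labeled observations, set
$$\widehat f_A(t)=\max\Big\{\frac1{n'}\sum_iK_h(X_{A,i}-t),\frac1{2L}\Big\},\qquad 
\widehat g(t)=\frac{\sum_iK_h(X_{A,i}-t)\widetilde U_i}{n'\widehat f_A(t)}. \tag{1}$$

Smoothing does not remove the bias $B$ inherited from the pilot. The main step is to estimate it.

**Proposition 1.** *Under Assumption 1 there are a pilot, an estimator $\widehat B$, and an event $\mathcal E$ determined by the pilot sample, with $\mathsf P(\mathcal E^c)\le Cr_1^2$, such that on $\mathcal E$*
$$\|\widetilde m-m\|_\infty+\|\widetilde f-f\|_\infty\le Cn^{-c},\qquad 
\sup_{t\in\mathcal T}\mathsf E\big[\{\widehat B(t)-B(t)\}^2\mid\text{pilot}\big]^{1/2}\le C(r_2+n^{-c}r_1).$$

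The construction is in Appendices A.1 and A.2. We expand $f_AB$ into integrals of products of marginals and split each factor into resolution levels. A combination of levels is kept only if, for every group of its factors, the bound on the signal exceeds the bound on the noise. Single factors cost at most $r_1$ and pairs cost $r_2$. Larger groups cost no more than pairs.

### 3.2 Minimax Rates

**Theorem 2.** *For both versions of the dependence curve, all $N\ge n$ and all $t\in\mathcal T$,*
$$c\,(r_1+r_2)\ \le\ \inf_{\widehat\psi}\ \sup_{\mathcal P}\ \mathsf E\big[\{\widehat\psi(t)-\psi(t)\}^2\big]^{1/2}\ \le\ C\,(r_1+r_2).$$
*The upper bound is attained by $\widehat g+\widehat B$ with $h=n^{-1/(2\beta+k)}$, truncated to $[-2L,2L]$.*

The proof is in Appendices A.3 and A.4. For $\beta=\gamma=2$ and $k=1$, the rate $n^{-2/5}$ is attainable exactly when $N\gtrsim n^{(\kappa-2)/10}$. Taking $N=n$ gives the thresholds in the introduction. With twenty covariates, for example, the conditional dependence curve has rate $n^{-2/7}$, compared with $n^{-1/12}$ for the Shapley curve. About $n^{9/5}$ unlabeled observations are then necessary and sufficient to restore the univariate rate.

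The same proof covers partial dependence.

**Corollary 3.** *Theorem 2 holds with $\kappa=d+k$ for the function $t\mapsto\mathsf E\,m(t,X_{-A})$, using the pseudo-response $U_A$ of the interventional version.*

One might hope to remove $r_2$ by restricting $m$, for instance to be additive. For conditional Shapley values this fails even if $m$ is known and linear.

**Theorem 4.** *Restrict $\mathcal P$ to distributions with $Y=X_j$, so that only $f$ is unknown. The minimax root mean squared error for the conditional dependence curve at $t\in\mathcal T$ is of exact order*
$$N^{-\frac{\gamma}{2\gamma+k}}+N^{-\frac{4\gamma}{4\gamma+d+k-1}}.$$
*For $N=n$, this is also the minimax rate over the class in Assumption 1 when $\beta>\gamma$.*

Theorems 2 and 4 thus settle the conditional problem with $N=n$ for all $\beta,\gamma>0$. In the model $Y=X_j$ the interventional curve is $t_j-\mathsf E(X_j)$, which has a parametric rate. The entire cost in Theorem 4 comes from conditioning.

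The smoothness need not be known, at a logarithmic cost.

**Proposition 5.** *Fix $0<\beta_0\le\gamma_0$. There is an estimator that uses $\beta_0,\gamma_0$ in place of $\beta,\gamma$ and has the following property. Whenever $\beta_0\le\beta\le\gamma\le\gamma_0$, its error at $t$ is at most $(\log N)^C(r_1+r_2)$ with probability tending to one, uniformly over $\mathcal P$.*

### 3.3 Asymptotic Normality and the Wild Bootstrap

**Assumption 2.** $|Y|\le L$, and $\tau^2(t)=\mathsf{Var}(U\mid X_A=t)\ge1/L$ for all $t$. Moreover $r_2\le n^{-c_0}r_1$ for some $c_0>0$.

For $\beta=\gamma=2$, $k=1$ and $N=n$, the last condition means $d\le11$ in the conditional version and $d\le10$ in the interventional version. It holds in any dimension if $N$ is a large enough power of $n$.

Let $\mathcal T_n\subseteq\mathcal T$ be an $n^{-C_1}$-net of polynomial size. The constant $C_1$, and then $C_2$ below, are taken sufficiently large.

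**Algorithm 1** (Wild bootstrap band for the dependence curve).

1. Compute the pilot, and compute $\widehat g$ with $h=(n\log^2n)^{-1/(2\beta+k)}$.
2. Split the non-pilot data evenly into $\lceil C_2\log n\rceil$ blocks and compute $\widehat B$ on each. Let $\overline B(t)$ be the median of these estimates at the point of $\mathcal T_n$ nearest to $t$. Put $\widehat\psi=\widehat g+\overline B$.
3. Draw independent standard normal variables $V_i$. Let $\widehat q$ be the $(1-\alpha)$-quantile, given the data, of
$$\max_{t\in\mathcal T_n}\Big|\frac1{n'\widehat f_A(t)}\sum_iV_iK_h(X_{A,i}-t)\{\widetilde U_i-\widehat g(t)\}\Big|.$$
4. Report the band $\widehat\psi(t)\pm\widehat q$.

**Theorem 6.** *Uniformly over distributions satisfying Assumptions 1 and 2,*
$$\mathsf P\big\{|\widehat\psi(t)-\psi(t)|\le\widehat q\ \text{ for all }t\in\mathcal T\big\}\to1-\alpha,$$
*and $\widehat q=\mathcal O_p\{\sqrt{\log n/(nh^k)}\}$. For a fixed distribution with $\tau^2$ continuous at $t\in\mathcal T$,*
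$$\sqrt{nh^k}\{\widehat\psi(t)-\psi(t)\}\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \|K\|_{L^2}^2\frac{\tau^2(t)}{f_A(t)}\Big).$$

This is the limit for an oracle that observes $U$. Estimating the $2^d$ components has no first-order effect, and none of them is refitted in the bootstrap.

## 4 Conclusion

The dependence plot is much easier to estimate than the Shapley curve it summarizes. With two derivatives, it has the univariate rate up to twelve covariates in the conditional version and up to eleven in the interventional version. Beyond these dimensions no estimator attains that rate without additional covariate data.

The dimension is fixed throughout, and the constants may grow quickly with it. We have not studied finite sample performance. Two questions remain open. The first is the rate for $\beta>\gamma$ outside the setting of Theorem 4. The second is the construction of bands with exact coverage when $r_2$ is not negligible.

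## Appendix A: Proofs

Write $\Delta u=u-\widetilde m\widetilde f$ and $\Delta f=f-\widetilde f$. Except when constructing the pilot, we condition on it in the upper bounds.

We repeatedly use that Hölder norms remain bounded under products, under integration over some coordinates, and under division by a function that is bounded away from zero.

### A.1 Integrals of products of marginals

A *slice* is a function of $y\in[0,1]^R$ obtained from one of $u_s,f_s,\Delta u_s,\Delta f_s$ as follows. Some of its arguments are fixed, and the others are identified with distinct coordinates of $y$. For a slice $F_i$, let $d_i=|s|$ and let $e_i$ be the number of fixed arguments. Call the slice *small* if it comes from $\Delta u$ or $\Delta f$.

A *monomial* is an integral
$$\Theta=\int a(y)F_1(y)\cdots F_q(y)\,dy,$$
where $q\le C$ and $a$ is a known function with $|a|\le C$. Consider three conditions.

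- **(a)** At most one factor comes from $u$ or $\Delta u$.
- **(b)** $e_i\le k$ for all $i$, and $e_i+d_{i'}\le\kappa$ whenever $i\ne i'$.
- **(c)** For each $i$ with $e_i=k$, some factor other than $F_i$ is small.

**Lemma A.** *Under (a) and (b), $\Theta$ can be estimated with root mean squared error at most $C(r_1+r_2)$. If (c) also holds and small slices are bounded by $Cn^{-c}$, the bound improves to $C(r_2+n^{-c'}r_1)$ for some $c'>0$.*

**Proof.** *Step 1: Resolution levels.* On a unit cube of dimension $p$, let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\gamma\rceil$ on each dyadic cube of side $2^{-l}$. Put $D_l=\Pi_l-\Pi_{l-1}$, with $\Pi_{-1}=0$. The kernel of $D_l$ satisfies
$$|D_l(x,x')|\le C2^{lp}\,\mathbf I\{|x-x'|_\infty\le2^{1-l}\}. \tag{2}$$

Let $\beta_i=\beta$ for the factor in (a), and $\beta_i=\gamma$ for the others. Apply $D_l$ to the marginal underlying $F_i$ and take the same slice. Call the result $F_{i,l}$. Since $\Pi_l$ reproduces polynomials, Taylor's theorem gives
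$$F_i=\sum_{l\ge0}F_{i,l},\qquad \|F_{i,l}\|_\infty\le C2^{-l\beta_i}. \tag{3}$$

Give the factors disjoint subsamples of sizes $n_i$. Here $n_i\ge cn$ for the factor in (a), which needs responses, and $n_i\ge cN$ for the others.

Let $x(y)$ be the argument of the marginal at $y$. Define $\widehat F_{i,l}(y)$ as the subsample mean of $YD_l\{x(y),X_s\}$ for the factor in (a), and of $D_l\{x(y),X_s\}$ otherwise. For a small slice, subtract the known pilot term. The error $\varepsilon_{i,l}=\widehat F_{i,l}-F_{i,l}$ is centered. For every fixed function $H$,
$$\mathsf E\,\varepsilon_{i,l}(y)^2\le C\frac{2^{ld_i}}{n_i},\qquad 
\mathsf E\Big(\int H\varepsilon_{i,l}\Big)^2\le C\frac{2^{le_i}}{n_i}\|H\|_{L^2}^2. \tag{4}$$

The first bound follows from (2). For the second, consider the function $x'\mapsto\int H(y)D_l\{x(y),x'\}dy$. By (2), it vanishes unless $e_i$ coordinates of $x'$ are within $2^{1-l}$ of their fixed values. It is bounded by $C2^{le_i}$ times a local average of a marginal of $|H|$. By Jensen's inequality, its squared $L^2$ norm is at most $C2^{le_i}\|H\|_{L^2}^2$. Since $f$ and $\mathsf E(Y^2\mid X)$ are bounded, (4) follows.

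*Step 2: Selection of levels.* For $\mathbf l=(l_1,\dots,l_q)$ and nonempty $J\subseteq[q]$, define
$$\mu_J=\prod_{i\in J}2^{-l_i\beta_i},\qquad 
\sigma_J^2=\min_{i\in J}\Big(\frac{2^{l_ie_i}}{n_i}\prod_{i'\in J\setminus\{i\}}\frac{2^{l_{i'}d_{i'}}}{n_{i'}}\Big).$$
Let $\mathcal L$ consist of those $\mathbf l$ with $\sigma_J\le\mu_J$ for every $J$. The conditions for singletons force $l_i\le C\log N$. The estimator is
$$\widehat\Theta=\sum_{\mathbf l\in\mathcal L}\int a\prod_{i=1}^q\widehat F_{i,l_i}. \tag{5}$$

For $\mathbf l\in\mathcal L$, the error of the corresponding term is the sum, over nonempty $J$, of $\int a\prod_{i\in J}\varepsilon_{i,l_i}\prod_{i\notin J}F_{i,l_i}$. Apply the second bound in (4) to the index attaining $\sigma_J$, conditionally on the other subsamples. Then apply independence and the first bound to the remaining indices. The root mean square of this summand is at most $C\sigma_J\prod_{i\notin J}\|F_{i,l_i}\|_\infty$.

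For $\mathbf l\notin\mathcal L$, some $J$ has $\mu_J<\sigma_J$. By (3), the omitted term is at most $C\mu_J\prod_{i\notin J}\|F_{i,l_i}\|_\infty$. Minkowski's inequality now gives
$$\mathsf E\{(\widehat\Theta-\Theta)^2\}^{1/2}\le C\sum_{J\neq\emptyset}\Sigma_J\prod_{i\notin J}\sum_l\|F_{i,l}\|_\infty,\qquad 
\Sigma_J=\sum_{(l_i)_{i\in J}}\min(\mu_J,\sigma_J). \tag{6}$$

*Step 3: The sums $\Sigma_J$.* Summing two geometric series on either side of their crossing point shows that, for $S,E,\mu,\sigma>0$,
$$\sum_{z\in\mathbb Z}\min(\mu2^{-Sz},\sigma2^{Ez/2})\le C_{S,E}\,\mu^{1-2\theta}\sigma^{2\theta},\qquad\theta=\frac S{2S+E}. \tag{7}$$
Taking $S=\beta$ and $E=k$ gives $\Sigma_{\{i\}}\le Cr_1$. If $e_i<k$ we may take $E=k-1/2$, which gives $\Sigma_{\{i\}}\le Cn^{-c}r_1$.

Now let $|J|=w\ge2$. It suffices to treat each ordering of the levels. Relabel so that $l_1\ge\dots\ge l_w$, and put $z_p=l_p-l_{p+1}\ge0$, with $l_{w+1}=0$. Define
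$$S_p=\beta+(p-1)\gamma,\qquad E_1=k,\qquad E_p=(p-1)\kappa\ \ (p\ge2),\qquad\theta_p=\frac{S_p}{2S_p+E_p}.$$
Condition (a) gives $\beta_1+\dots+\beta_p\ge S_p$. Condition (b) and $d\le\kappa$ give $e_1+d_2+\dots+d_p\le E_p$. Hence, with $M=nN^{w-1}$,
$$\mu_J\le2^{-\sum_pS_pz_p},\qquad\sigma_J\le CM^{-1/2}2^{\sum_pE_pz_p/2}.$$

Suppose that $\theta=\min_{p\le w}\theta_p$ is attained at a single index. Sum over that coordinate of $z$ using (7). The result is at most
$$CM^{-\theta}\prod_p2^{-(2S_p+E_p)(\theta_p-\theta)z_p},$$
and its sum over the other coordinates is at most $CM^{-\theta}$.

The numbers $\theta_2,\theta_3,\dots$ are strictly decreasing, so there are two cases.

If $\theta_1\le\theta_w$, enlarge $E_1$ so that $\theta_1$ is multiplied by $3/4$. This preserves the upper bound and makes the minimizer unique. Since $M\ge n^2$, the sum is at most $Cr_1^{3/2}$.

If $\theta_w<\theta_1$, the sum is at most $CM^{-\theta_w}$. Put $p=w-1$ and $\lambda=\log n/\log N\le1$. Then $M^{-\theta_w}=N^{-1/G(p)}$, where
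$$G(p)=\frac2{\lambda+p}+\frac{\kappa}{\beta+\lambda\gamma+p\gamma+\lambda\beta/p}.$$
Because $\lambda\beta\le\gamma$, the function $G$ decreases on $[1,\infty)$. Thus $M^{-\theta_w}\le N^{-1/G(1)}=r_2$.

We conclude that $\Sigma_J\le C(r_2+r_1^{3/2})$ whenever $|J|\ge2$.

*Step 4: Conclusion.* The first claim follows from (3), (6) and Step 3. For the second, only the terms $J=\{i\}$ with $e_i=k$ need improvement. By (c), each of them contains a factor
$$\sum_l\|F_{i',l}\|_\infty\le C\sum_l\min(2^{-l\beta},n^{-c})\le Cn^{-c/2}.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

*The pilot.* On the pilot sample, let $\widehat u,\widehat f$ be the unbiased estimators of $\Pi_lu,\Pi_lf$, with $2^l\asymp n^\epsilon$. On the range of $\Pi_l$ we have $\|\cdot\|_\infty^2\le C2^{ld}\|\cdot\|_{L^2}^2$. So the expected squared sup norm of each stochastic error is at most $C2^{2ld}/n_0$.

By Markov's inequality and the bias bound, the event
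$$\mathcal E=\{\|\widehat u-u\|_\infty+\|\widehat f-f\|_\infty\le C2^{-l\beta}\}$$
fails with probability at most $C2^{2l(d+\beta)}/n_0$. For small $\epsilon$ this is at most $Cr_1^2$.

Choose $(\widetilde m,\widetilde f)$ from a countable, uniformly dense set of admissible pairs so as to minimize $\|\widetilde m\widetilde f-\widehat u\|_\infty+\|\widetilde f-\widehat f\|_\infty$ up to $1/n$. On $\mathcal E$, the functions $\Delta u$, $\Delta f$ and $m-\widetilde m=(\Delta u-\widetilde m\Delta f)/f$ are then bounded by $Cn^{-c}$. It follows that $|B|\le Cn^{-c}$ as well.

*Expansion of the bias.* Write $f_AB=\sum_s\omega_{j,s}\Theta_s$, where
$$\Theta_s=f_A(t)\,\mathsf E\{v_s(X_s)-\widetilde U_s\mid X_A=t\}.$$
On $\mathcal E$, for a large constant $Q$ and every $s$,
$$\frac1{f_s}=\sum_{p=0}^{Q-1}\frac{(-\Delta f_s)^p}{\widetilde f_s^{\,p+1}}+\mathcal O(1/n). \tag{8}$$
We show that each $\Theta_s$ is, up to $\mathcal O(1/n)$, a sum of boundedly many monomials satisfying (a)–(c).

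In the conditional version, $\Theta_s=0$ if $A\subseteq s$. Otherwise, with $z\in[0,1]^{s\setminus A}$,
$$\Theta_s=\int\frac{\Delta u_s-\widetilde v_s\Delta f_s}{f_s}(t_{A\cap s},z)\ f_{s\cup A}(t,z)\,dz.$$
Insert (8). Every monomial has at least one small factor, and all its small factors have $e_i\le k-1$ and $d_i\le d-1$. The one remaining factor is $f_{s\cup A}$, with $e_i=k$ and $d_i\le d$. So (a)–(c) hold with $\kappa=d+k-1$.

In the interventional version, let also $z'\in[0,1]^{-s}$. Evaluate $f_{s\cup A}$ at $(t,z)$, $f_{-s}$ at $z'$, and functions of $d$ variables at $(t_{A\cap s},z,z')$. Then
$$\Theta_s=\iint\Big[\widetilde m\,f_{s\cup A}\,\Delta f_{-s}+(\Delta u-\widetilde m\Delta f)\Big\{\frac{f_{s\cup A}f_{-s}}f-\mathbf I\{A\subseteq s\}\frac{\widetilde f_s\widetilde f_{-s}}{\widetilde f}\Big\}\Big]dz\,dz'.$$
After inserting (8), conditions (a) and (b) hold with $\kappa=d+k$. It remains to check (c).

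In the first term, $f_{s\cup A}$ is the only factor with $e_i=k$, and another factor is small. The same is true in the second term if $A\not\subseteq s$. If $A\subseteq s$, write $f_s=\widetilde f_s+\Delta f_s$ and $f_{-s}=\widetilde f_{-s}+\Delta f_{-s}$ inside the braces. The term without small factors cancels, so every resulting monomial has at least two small factors. Thus (c) holds in all cases.

*The estimator.* Estimate the monomials by Lemma A. Let $\widehat\Theta$ be the resulting estimator of $f_A(t)B(t)$. Put $\widehat B=\widehat\Theta/\widehat f_A$, using the bandwidth $n^{-1/(2\beta+k)}$ in $\widehat f_A$. Then
$$|\widehat B-B|\le2L\big(|\widehat\Theta-f_AB|+|B|\,|\widehat f_A-f_A|\big).$$
The root mean squared error of $\widehat f_A$ is at most $Cr_1$, which completes the proof. $\blacksquare$

### A.3 Proof of Theorem 2 and Corollary 3: upper bounds

The pseudo-response has the form $\widetilde U=a_1(X)Y+a_0(X)$, with $\|a_0\|_\beta+\|a_1\|_\beta\le C$. Hence $\mathsf E(\widetilde U^2\mid X)\le C$, and
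$$f_A(t)g(t)=\int(a_1u+a_0f)(t,z)\,dz \tag{9}$$
has bounded Hölder norm of order $\beta$.

Both kernel averages in (1) therefore have bias $\mathcal O(h^\beta)$ and variance $\mathcal O\{(nh^k)^{-1}\}$. So $\widehat g$ has root mean squared error at most $Cr_1$. On $\mathcal E$, add the bound of Proposition 1. Off $\mathcal E$, the truncated estimator has error at most $4L$, which contributes $Cr_1^2$ to the mean squared error.

The argument treats each $s$ separately. The interventional term $s=A$ alone gives Corollary 3. $\blacksquare$

### A.4 Proof of Theorem 2 and Corollary 3: lower bounds

We use Le Cam's method. Suppose two priors put $\psi(t)$ on opposite sides of a gap of length $D$, and the resulting laws of the data have total variation distance at most $1/2$. Then the minimax root mean squared error is at least $cD$.

The Hellinger distance $\mathrm H$ bounds total variation, and $\mathrm H^2$ is subadditive over independent components.

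**Lemma B.** *Let $\nu$ be a finite measure, and let $|\pi|,|\eta|\le1/4$. Suppose $a=\int\pi^2d\nu\le1$ and $a'=\int\eta^2d\nu\le1$. Suppose also that $\pi$, $\eta$ and $\pi\eta$ integrate to zero under both $\nu$ and $(\pi^2+\eta^2)\nu$. Let $Q_\pm$ be the law of a Poisson process with intensity $\{1+\epsilon(\pi\pm\eta)\}\nu$, where $\epsilon$ is an unobserved uniform sign. Then $\mathrm H^2(Q_+,Q_-)\le Caa'$.*

**Proof.** Relative to the Poisson process $(x_i)$ with intensity $\nu$, the densities are
$$\Lambda_\pm=\frac12\sum_{\epsilon=\pm1}\prod_i\{1+\epsilon(\pi\pm\eta)(x_i)\}.$$
Put $\rho=1+2(\pi^2+\eta^2)$. The inequality of arithmetic and geometric means, together with $(1-x)^{-1/2}\le1+x$ on $[0,1/4]$, gives $\Lambda_+^{-1}\le\prod_i\rho(x_i)$. Therefore
$$\mathrm H^2\le\mathsf E\Big\{(\Lambda_+-\Lambda_-)^2\prod_i\rho(x_i)\Big\}.$$

Now use the identity $\mathsf E\prod_i\varphi(x_i)=\exp\int(\varphi-1)d\nu$. Write $a_\rho=\int\pi^2\rho\,d\nu\le2a$ and $a'_\rho=\int\eta^2\rho\,d\nu\le2a'$. By the orthogonality assumptions, the last expectation equals
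$$2e^{2(a+a')}\{\cosh(a_\rho+a_\rho')-\cosh(a_\rho-a_\rho')\}=4e^{2(a+a')}\sinh a_\rho\,\sinh a'_\rho\le Caa'.\qquad\blacksquare$$

Fix an even function $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $\int\chi=0$. For small $b$, put
$$w_b(x)=\prod_{i\in A}\chi\Big(\frac{x_i-t_i}b\Big),\qquad w_b^-(x)=\prod_{i\in A\setminus\{j\}}\chi\Big(\frac{x_i-t_i}b\Big).$$
We take $Y\in\{-1,1\}$, so that the joint density is $\{f(x)+yu(x)\}/2$. Below, $\delta$ is a sufficiently small constant.

*The term $r_1$.* Let $f=1$ and $m=\pm\delta h^\beta w_h$, with $h=n^{-1/(2\beta+k)}$. In both versions, $v_s=m$ if $A\subseteq s$, and $v_s=0$ otherwise. Hence $\psi(t)=\pm\delta r_1/k$ and $v_A(t)=\pm\delta r_1$. The squared Hellinger distance between the two samples is at most $C\delta^2nh^{2\beta+k}=C\delta^2$. This gives the lower bound $cr_1$.

*The term $r_2$: priors.* We may assume $r_2\ge r_1$. Let
$$b=1\big/\big\lceil(nN)^{1/(2\beta+2\gamma+\kappa)}\big\rceil,$$
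so that $b^{\beta+\gamma}\asymp r_2$. Partition the range of $z=x_{-A}$ into $b^{-(d-k)}$ cubes $I$ of side $b$.

Fix a nonzero smooth function with compact support in the open unit cube, odd about the center in each coordinate. Let $\xi_I$ be this function rescaled to $I$. With independent uniform signs $\epsilon_I$, put $\xi=\sum_I\epsilon_I\xi_I$. The number $c_\xi=\int\xi^2>0$ depends on neither $b$ nor the signs.

The two priors are
$$f=1+\delta b^\gamma w_b\,\xi,\qquad 
u=\begin{cases}\pm\delta b^\beta w_b^-\,\xi,&\text{conditional version},\\ \pm\delta b^\beta w_b\,\xi,&\text{interventional version}.\end{cases}$$
We have $\|f-1\|_\gamma+\|u/f\|_\beta\le C\delta$, so these distributions belong to $\mathcal P$. Every proper marginal of $f$ equals one.

*Separation.* Put $D=c_\xi\delta^2b^{\beta+\gamma}$. In the conditional version, $v_{[d]}=u/f$ and $v_{-j}=u$, and all other components vanish. Thus
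$$\psi(t)=\frac1d\int(u-uf)(t,z)\,dz=\mp\frac Dd.$$

In the interventional version, the sets $s=\emptyset$ and $s=[d]$ contribute zero. For the other sets, $v_s=\int m\,dx_{-s}$. Write
$$m=u-u(f-1)+u(f-1)^2/f.$$
The first term integrates to zero in each coordinate. All three terms vanish unless $|x_A-t|_\infty\le b$. So $v_s=\mathcal O(b^{\beta+\gamma+1})$ if $A\not\subseteq s$. If $A\subseteq s\ne[d]$, then
$$\mathsf E\{v_s(X_s)\mid X_A=t\}=\int m(t,z)\,dz=\mp D+\mathcal O(b^{\beta+2\gamma}).$$
Hence $\psi(t)=\mp(1/k-1/d)D\{1+o(1)\}$ and $v_A(t)=\mp D\{1+o(1)\}$.

*Indistinguishability.* Replace the labeled and unlabeled sample sizes by independent Poisson variables with means $2n$ and $2N$. Except with probability $o(1)$, this experiment contains the original one. Under either prior, the observations with $z\in I$ are independent across cubes $I$.

Apply Lemma B to one cube. Let $\nu$ be the intensity on that cube when $f=1$ and $u=0$. Take $\pi=\delta b^\gamma w_b\xi_I$. Take $\eta=0$ at unlabeled points. At labeled points take $\eta=y\delta b^\beta w_b^-\xi_I$ or $\eta=y\delta b^\beta w_b\xi_I$, according to the version. Oddness in $z$ and in $y$ gives the orthogonality assumptions.

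We have $a\le C\delta^2\bar a$ and $a'\le C\delta^2\bar a'$, where
$$\bar a=Nb^{2\gamma+d},\qquad\bar a'=nb^{2\beta+\kappa-k},\qquad\bar a\bar a'\le b^{d-k}.$$
Since $r_2\ge r_1$ and $(2\gamma+k)/(\beta+\gamma)\le(2\beta+k)/\beta$, we also have $nb^{2\gamma+k}\ge c$. Each of $\bar a$ and $\bar a'$ is therefore at least $nb^{2\gamma+d}\ge cb^{d-k}$. By the bound on their product, each is at most $C$.

So Lemma B applies for small $\delta$. Summing over the cubes gives
$$\mathrm H^2\le C\delta^4b^{-(d-k)}\bar a\bar a'\le C\delta^4.$$
Le Cam's method yields the lower bound $cr_2$. $\blacksquare$

### A.5 Proof of Theorem 4

If $Y=X_j$, all $N$ responses are known. The upper bound is then Theorem 2 with $(n,\beta)=(N,\gamma)$.

For the lower bound, fix a smooth function $\ell$ on $[0,1]$ that vanishes on a neighborhood of $\{t_j:t\in\mathcal T\}$, with $\int\ell=0$ and $\int x\ell(x)\,dx=1$. Consider densities of the form
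$$f=1+\{\delta_1w_{b_1}+\delta_2\,\ell(x_j)\,w^-_{b_2}\}\,\xi.$$
Their proper marginals equal one. The components are $v_s=x_j$ if $j\in s$, and $v_s=1/2$ if $s$ is a proper subset of $-j$. Since $\chi$ is even with zero integral, $v_{-j}=1/2+\delta_2w_{b_2}^-\xi$. Consequently
$$\psi(t)=t_j-\frac12-\frac{c_\xi\delta_1\delta_2}d.$$

For the first term of the rate, keep $b_2$ and $\xi$ fixed. Take $\delta_2=\delta$, $b_1=N^{-1/(2\gamma+k)}$ and $\delta_1=\pm\delta b_1^\gamma$. The two samples have $\mathrm H^2\le C\delta^2$, and the separation has order $b_1^\gamma$.

For the second term, we may assume that it is the larger one. Take $b$ and the random $\xi$ from A.4, with $(n,\beta)=(N,\gamma)$. Set $b_1=b_2=b$, $\delta_1=\delta b^\gamma$ and $\delta_2=\pm\delta b^\gamma$. Lemma B applies with $\pi=\delta b^\gamma w_b\xi_I$ and $\eta=\delta b^\gamma\ell w_b^-\xi_I$, which are odd in $z$ and have disjoint supports. The bounds on $a$ and $a'$ are those of A.4, and the separation has order $b^{2\gamma}$.

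Finally, for $\beta>\gamma$ the class in Assumption 1 contains the present model. It is contained in the class with $\beta=\gamma$ and a larger $L$. This proves the last statement. $\blacksquare$

### A.6 Proof of Proposition 5

Use polynomials of degree $\lceil\gamma_0\rceil$, and construct the pilot for smoothness $(\beta_0,\beta_0)$, enlarging $L$ if necessary. Multiply out the small factors in A.2 and absorb all pilot functions into the weights, which need only be bounded. Together with (9), this writes $f_A\psi$, up to $\mathcal O(1/n)$, as a sum of monomials in slices of $u$ and $f$ that satisfy (a) and (b). The value $f_A(t)$ is also such a monomial. So it suffices to estimate one monomial.

Put $r=r_1+r_2$. If $r\log N>1$, truncation of the final estimator gives the claim. Otherwise, for dyadic $\rho\in[1/n,1]$, let $\widehat\Theta_\rho$ be (5) with $\mathcal L$ replaced by
$$\mathcal L_\rho=\{\mathbf l:\ \max_il_i\le\log^2N,\ \max_J\sigma_J\le\rho\}.$$
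This set does not involve $\beta$ or $\gamma$.

On $\mathcal L$ we have $\sigma_J\le\Sigma_J\le Cr$. Thus $\mathcal L\subseteq\mathcal L_\rho$ whenever $\rho\ge r\log N$. For such $\rho$, Step 2 of Lemma A bounds the omitted terms by $Cr$, and the stochastic error by $C\rho(\log N)^{2q}$ in root mean square. By Chebyshev's inequality and a union bound, with probability tending to one the intervals $\widehat\Theta_\rho\pm\rho(\log N)^{2q+1}$ contain $\Theta$ for all $\rho\ge r\log N$.

Following Lepski (1990), intersect the intervals in decreasing order of $\rho$, and select a point of the last nonempty intersection. Its error is at most $4r(\log N)^{2q+2}$. Add the estimated monomials and divide by the estimate of $f_A(t)$, truncated below at $1/L$. $\blacksquare$

### A.7 Proof of Theorem 6

We use the following facts from Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1; 2015, Theorem 2). Let $Z_i$ be i.i.d. centered vectors of dimension at most $n^C$. Suppose their coordinates have variances in $[c,C]$ and are bounded by $b_n$, where $b_n^2\log^7n/n\to0$. Let $G$ be centered Gaussian with the same covariance. Then, uniformly:

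1. The Kolmogorov distance between $|n^{-1/2}\sum_iZ_i|_\infty$ and $|G|_\infty$ tends to zero.
2. $\sup_x\mathsf P(x<|G|_\infty\le x+a)\le Ca\sqrt{\log n}$ for $a>0$.
3. If $G'$ is centered Gaussian with covariance entries within $n^{-c}$ of those of $G$, the Kolmogorov distance between $|G'|_\infty$ and $|G|_\infty$ tends to zero.

Condition on a pilot sample in $\mathcal E$. The functions $\psi$, $g$ and $B$ have bounded Hölder norms, and $\widehat g$ has a Lipschitz constant polynomial in $n$. For large $C_1$, replacing $t$ by its nearest grid point changes each of them by $\mathcal O(1/n)$. So it suffices to work on $\mathcal T_n$.

*The correction.* On a single block, the bound of Proposition 1 increases by a factor of at most $C\log n$. Each block estimate is within twice this bound with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $n^{-C_2/8}$. A union bound and Assumption 2 give
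$$\max_{\mathcal T_n}|\overline B-B|=\mathcal O_p(n^{-c}r_1).$$
Since $\sqrt{nh^k}\,r_1\le1$, this error is negligible.

*The smoother.* Define
$$\zeta_i(t)=h^{k/2}K_h(X_{A,i}-t)\{U_i-\psi(t)\}/f_A(t).$$
Define $\widetilde\zeta_i(t)$ in the same way, with $\widetilde U_i-g(t)$ in the braces. Both variables are bounded by $Ch^{-k/2}$ and have mean $\mathcal O(h^{k/2+\beta})$. The variance of $\zeta_i(t)$ lies in $[c,C]$.

Because $nh^k$ grows like a power of $n$, Bernstein's inequality shows that $\widehat f_A-f_A$ and $\widehat g-g$ are $\mathcal O_p(n^{-c})$, uniformly on $\mathcal T_n$. With probability tending to one the truncation in (1) is inactive, and then
$$\sqrt{n'h^k}\{\widehat g(t)-g(t)\}=\frac{f_A(t)}{\widehat f_A(t)}\frac1{\sqrt{n'}}\sum_i\widetilde\zeta_i(t).$$

On $\mathcal E$ we have $|\widetilde U-U|+|g-\psi|\le Cn^{-c}$. By Bernstein's inequality again, the centered and normalized sums of $\widetilde\zeta_i-\zeta_i$ are uniformly $\mathcal O_p(n^{-c}\sqrt{\log n})$, and those of $\zeta_i$ are uniformly $\mathcal O_p(\sqrt{\log n})$. Finally, $\sqrt n\,h^{k/2+\beta}=1/\log n$. Thus, uniformly on $\mathcal T_n$,
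$$\sqrt{n'h^k}\{\widehat\psi(t)-\psi(t)\}=\frac1{\sqrt{n'}}\sum_i\{\zeta_i(t)-\mathsf E\zeta_i(t)\}+\mathcal O_p(1/\log n). \tag{10}$$

If $\tau^2$ is continuous at $t$, the variance of $\zeta_i$ at the grid point nearest to $t$ tends to $\|K\|_{L^2}^2\tau^2(t)/f_A(t)$. Lindeberg's theorem then gives the stated normal limit.

Let $G$ be centered Gaussian with the covariance of $\{\zeta_i(t)\}_{t\in\mathcal T_n}$. By facts 1 and 2, the maximum absolute value of the left side of (10) is within $o(1)$ of $|G|_\infty$ in Kolmogorov distance.

*The bootstrap.* Let $\widehat\zeta_i$ be $\widetilde\zeta_i$ with $\widehat g,\widehat f_A$ in place of $g,f_A$. Given the data, the bootstrap process multiplied by $\sqrt{n'h^k}$ is Gaussian with covariance $(n')^{-1}\sum_i\widehat\zeta_i(t)\widehat\zeta_i(t')$. Uniformly in $i$ and $t$,
$$|\widehat\zeta_i(t)-\zeta_i(t)|\le\mathcal O_p(n^{-c})\,h^{k/2}|K_h(X_{A,i}-t)|.$$
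The variables $\zeta_i(t)\zeta_i(t')$ and $h^kK_h^2(X_{A,i}-t)$ have bounded means. Their absolute values and variances are at most $Ch^{-k}$. Bernstein's inequality and Cauchy–Schwarz therefore show that the bootstrap covariance is entrywise within $\mathcal O_p(n^{-c})$ of that of $G$.

By fact 3, the bootstrap maximum is also within $o_p(1)$ of $|G|_\infty$ in Kolmogorov distance. The distribution of $|G|_\infty$ is continuous, so the coverage tends to $1-\alpha$. Its quantiles are $\mathcal O(\sqrt{\log n})$, which gives the order of $\widehat q$. $\blacksquare$
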